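# Tight bounds on the leaves saved by bivariate and k-variate splits for independent attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**
Decision trees that use two attributes per split are often much smaller than univariate trees and are still easy to read. We determine how large this saving can be when the attributes are independent. Fix integers $k>\ell\ge1$ and an error $0<\varepsilon<1/2$. In every dimension and under every product distribution, a tree with $s$ leaves and linear splits in $k$ attributes can be replaced, up to error $\varepsilon$, by a tree with linear splits in $\ell$ attributes and $s^{O(s^{1-\ell/k})}$ leaves. This is optimal up to the constant in the exponent, already for the uniform distribution on a cube of dimension $O(s)$. In particular, the worst-case cost of replacing a bivariate tree by a univariate one is $s^{\Theta(\sqrt s)}$ leaves. We also treat the uniform distribution on a cube of fixed dimension $m$ and class boundaries that are $C^2$ graphs with a definite Hessian at some interior point. There, the number of leaves needed for error $\varepsilon$ is $\Theta(\varepsilon^{-(m+\lceil m/\ell\rceil-2)/2})$. Bivariate splits thus achieve at least half of the improvement in this exponent that unrestricted oblique splits achieve.

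**Keywords** Decision trees · Bivariate oblique splits · Tree size · Product distributions · Lower bounds

## 1 Introduction

A decision tree is easy to interpret if it has few leaves and each of its rules is simple. These two goals compete. Univariate trees have the simplest rules but may need many of them, while oblique trees are more compact but may involve all attributes in every rule. Between these extremes lie the *$k$-variate* trees, whose rules have the form

$$a_{j_1}X_{j_1}+\dots+a_{j_k}X_{j_k}\le b .$$

Bollwein and Westphal [1] compute globally optimal splits for $k=2$ and find that the resulting trees are significantly smaller than univariate ones. This raises a question that no choice of induction algorithm can settle. How many leaves can a second attribute save, and how many can be saved by each further attribute?

A simple example shows that the saving can be enormous. Let the attributes be independent and uniform on $[0,1]$, and consider a tree that tests the rules

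$$X_1+X_2\le p,\qquad X_3+X_4\le p,\qquad X_5+X_6\le p,\qquad\dots$$

in order until one is satisfied. With $s$ rules and $p$ of order $1/\sqrt s$, only a few rules hold at a typical point. The natural univariate tree first asks whether $X_1\le p$ and looks at $X_2$ only if the answer is yes. About $\sqrt s$ of these first questions raise a false alarm, and after each false alarm the rest of the list has to be repeated. This gives roughly $s^{\sqrt s}$ leaves, up to a constant in the exponent.

In this work, we show that such false alarms cannot be avoided and that, for independent attributes, nothing worse can happen. More generally, let $k>\ell$ and an error $0<\varepsilon<1/2$ be fixed. The number of leaves needed to replace a $k$-variate tree with $s$ leaves by an $\ell$-variate tree is

$$s^{\,\Theta\left(s^{1-\ell/k}\right)}$$

in the worst case over all dimensions and all product distributions. The upper bound allows arbitrary tree shapes, arbitrary reuse of attributes and arbitrary marginal distributions. The lower bound holds even against trees whose splits are arbitrary functions of $\ell$ attributes, and even if they only have to beat random guessing by a fixed amount.

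The trees in the lower bound use a number of attributes proportional to $s$. We therefore also consider uniformly distributed data in fixed dimension, with a smooth curved class boundary. In this setting we determine the number of leaves needed with $\ell$ attributes per split up to a constant factor, for every $\ell$.

## 2 Related work and contribution

Oblique splits were already considered in CART [2] and are the basis of OC1 [3]. Lubinsky [4] and Bioch et al. [5] propose bivariate splits as an interpretable compromise, and more recent algorithms are given in [1] and by Kairgeldin and Carreira-Perpiñán [6]. The size comparisons in this line of work are mainly experimental. Other theoretical work concerns the complexity of finding smallest trees [7], the risk of oblique regression trees [8], and univariate top-down induction under uniform or product distributions [9, 10].

It is classical that richer tests can save exponentially many leaves when a function has to be represented exactly. Pagallo and Haussler [11] describe the replication of subtrees seen in the example above. Esteban et al. [12] prove a size hierarchy for tree-like resolution with conjunctions of bounded width, which corresponds to trees that query such conjunctions. These results do not determine the cost of approximation under a distribution. We are not aware of an earlier upper bound for this cost that is independent of the dimension and has a logarithm sublinear in $s$.

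For smooth boundaries, the two extreme cases are known. With $N$ leaves, univariate trees achieve error of order $N^{-1/(m-1)}$, see Scott and Nowak [13]. The order $N^{-2/(m-1)}$ for unrestricted hyperplanes is familiar from polytopal approximation [14] and, in the plane, from wedgelets [15]. Davydov [16] improves piecewise constant approximation by slicing small cubes orthogonally to the gradient. Our construction in Section 6 applies this idea to groups of attributes.

Our main contribution is the simulation of Section 4, together with the matching lower bound of Section 5. The second contribution is the exact exponent for all intermediate values of $\ell$ in Section 6. Several ingredients are borrowed. The hard example combines the tribes function [17] with the alternating labels of Beigel's ODD-MAX-BIT function [18]. Its analysis is a direct sum argument in the style of information complexity [19]. Counting the steps into smaller subtrees goes back to the rank of Ehrenfeucht and Haussler [20], and the proof of Lemma 4 is a random restriction argument.

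## 3 Preliminaries

### 3.1 Trees with $k$ attributes per split

A *$k$-variate split* tests membership in an open or closed halfspace of $\mathbb R^m$ whose defining inequality has at most $k$ non-zero coefficients. Trivial splits, which send all points the same way, are allowed and can always be deleted. A *$k$-variate tree* is a binary decision tree with such splits and arbitrary labels at the leaves. We write $|T|$ for the number of leaves of $T$ and $T(x)$ for the label it assigns to $x$. All logarithms are natural.

Let $X=(X_1,\dots,X_m)$ be the random vector of attributes. For $k>\ell\ge1$, we define $N_{k,\ell}(s,\varepsilon)$ as the smallest $N$ with the following property. For every $m$, every $X$ with independent coordinates and every $k$-variate tree $T$ with $|T|\le s$, there is an $\ell$-variate tree $T'$ with

$$|T'|\le N\qquad\text{and}\qquad \Pr[T'(X)\ne T(X)]\le\varepsilon .$$

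Some assumption on the distribution is necessary. Take the uniform distribution on the positive points $(i,i)$ and the negative points $(i+1,i)$ for $i=1,\dots,n$. A single bivariate split classifies them. An axis-parallel box with $c$ positive points contains at least $c-1$ negative points, so a univariate tree with $N$ leaves makes at least $n-N$ mistakes. For dependent attributes there is therefore no finite bound, even for $s=2$.

### 3.2 Rounding and a product inequality

Let $X$ have independent coordinates and let $Q\ge2$ be an integer. The quantiles of $X_j$ at the levels $1/Q,\dots,(Q-1)/Q$ divide the real line into fewer than $2Q$ *cells*, namely the quantiles themselves and the open intervals that remain. Each of these intervals has probability at most $1/Q$. We fix one representative per cell and let $Y_j$ be the representative of the cell containing $X_j$. The *rounded vector* $Y$ has independent coordinates and finite support.

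**Lemma 1** *A fixed $k$-variate split separates $X$ from $Y$ with probability at most $k/Q$.*

*Proof* Replace the at most $k$ relevant coordinates one at a time. When $X_j$ is replaced by $Y_j$, the other coordinates are independent of $X_j$. Given their values, the split divides at most one cell of the $j$-th axis. That cell is not a single point, so it has probability at most $1/Q$. □

We also use Finner's inequality [21] in the following form. Suppose that $Y_1,\dots,Y_k$ are independent, and let $\mathcal K$ be a family of subsets of $\{1,\dots,k\}$ in which every index occurs exactly $q$ times. If each event $F_K$ depends only on $(Y_j)_{j\in K}$, then

$$\Pr\Big[\bigcap_{K\in\mathcal K}F_K\Big]\le\prod_{K\in\mathcal K}\Pr[F_K]^{1/q}.\tag{1}$$

## 4 Simulating $k$-variate trees by $\ell$-variate trees

### 4.1 General outline

Let $T$ be a $k$-variate tree with $s\ge2$ leaves. The new tree $T'$ follows the path of a point through $T$. It can *read* an attribute, which means that it finds the attribute's cell by univariate splits and records the representative. Once $k-\ell$ attributes of a split have been read, the split becomes $\ell$-variate. However, each reading multiplies the number of leaves by up to $2Q$, so it has to be rare.

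At most nodes, $T'$ therefore first asks an $\ell$-variate screening question: given these $\ell$ attributes and what has been read, is there a chance of at least $\theta$ that the point goes to the smaller subtree? It reads further attributes only after a positive answer, which we call an *alarm*.

Two facts are needed. Screening overlooks a step into the smaller subtree with probability only $O(\theta^{k/(k-\ell)})$ per node (Section 4.3). Apart from a small additive term, a typical path has only $O(1/\theta)$ alarms, however its splits share attributes (Section 4.5). The choice $\theta\approx s^{-(1-\ell/k)}$ then gives the result.

### 4.2 Preliminary definitions

For each internal node $v$, let $S_v$ be a set of exactly $k$ attributes that contains those used by its split. If $m<k$, we add constant attributes for this purpose. The child with fewer leaves is called *light* and the other one *heavy*, with ties broken arbitrarily. Let $H_v$ be the halfspace sent to the light child. We write it as $\{a\cdot x\ge b\}$ or $\{a\cdot x>b\}$.

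Put $M:=\lfloor s^{1/k}\rfloor+1$. A node with $\sigma$ leaves in its subtree has *level* $\lfloor\log_M\sigma\rfloor\in\{0,\dots,k-1\}$. An internal node is a *fork* if both children have the same level as the node itself. Otherwise it is *ordinary*.

**Lemma 2** *Every path from the root to a leaf contains at most $kM$ forks, and it moves from an ordinary node to its light child at most $k$ times.*

*Proof* Levels never increase along a path. They strictly decrease from an ordinary node to its light child, which proves the second claim. Each fork of level $i$ on the path has a child off the path with at least $M^i$ leaves. These subtrees are disjoint and lie below the first node of level $i$ on the path, which has fewer than $M^{i+1}$ leaves. Hence, there are fewer than $M$ forks per level. □

For $D\subseteq S_v$ and $y\in\mathbb R^m$, let $\pi_v(D,y)$ be the probability that $y$ lies in $H_v$ after its coordinates $j\in D$ have been replaced by independent copies of $Y_j$. This is a non-decreasing function of $\sum_{j\in S_v\setminus D}a_jy_j$. Hence, the condition $\pi_v(D,y)\ge\theta$ is a linear split in the attributes $S_v\setminus D$.

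### 4.3 Screening splits

Fix $\theta\in(0,1)$. We say that $y$ is *hidden* at $v$ if $y\in H_v$ and every $K\subseteq S_v$ with $|K|=k-\ell$ has a non-empty subset $D$ with $\pi_v(D,y)<\theta$.

**Lemma 3** *For each internal node $v$, the vector $Y$ is hidden at $v$ with probability at most $(2^k\theta)^{k/(k-\ell)}$.*

*Proof* For non-empty $D\subseteq S_v$, define

$$W_D:=\sum_{j\in D}a_jY_j,\qquad \tau_D(w):=\Pr[W_D\ge w],\qquad E_D:=\{\tau_D(W_D)<\theta\}.$$

The event $E_D$ is an upper tail of $W_D$, and $\Pr[E_D]\le\theta$.

Suppose that $Y\in H_v$. Any replacement of the coordinates in $D$ that does not decrease $W_D$ keeps the point in $H_v$. Therefore $\pi_v(D,Y)\ge\tau_D(W_D)$, and $\pi_v(D,Y)<\theta$ implies $E_D$.

If $Y$ is hidden, the event $F_K:=\bigcup_{\emptyset\ne D\subseteq K}E_D$ thus occurs for every $K\subseteq S_v$ of size $k-\ell$. This event depends only on the coordinates in $K$ and has probability at most $2^k\theta$. There are $\binom{k}{k-\ell}$ such sets, and each attribute lies in $\binom{k-1}{k-\ell-1}$ of them. The ratio of these two numbers is $k/(k-\ell)$, so (1) gives the claim. □

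### 4.4 The simulation

Algorithm 1 describes the tree $T'$. It keeps the set $R$ of attributes read so far, and it stops if the number of alarms reaches a budget $r^*$.

**Algorithm 1** Evaluation of $T'$ at a point.

```
 1  v := root of T;  R := ∅
 2  while v is not a leaf do
 3      if v is a fork then
 4          read the attributes in S_v \ R and add them to R
 5          v := the child selected by the recorded values
 6      else
 7          next := heavy child of v
 8          foreach K ⊆ S_v with |K| = k − ℓ, in a fixed order, do
 9              D := K \ R
10              if D ≠ ∅ and π_v(D, ·) ≥ θ then          (screening split)
11                  raise an alarm; at the r*-th alarm return any label
12                  read the attributes in D and add them to R
13              if K ⊆ R then
14                  if the point is in H_v then           (deciding split)
15                      next := light child of v
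16                  leave the foreach loop
17          v := next
18  return the label of v
```

In lines 10 and 14, the attributes in $K\cap R$ take their recorded values and the $\ell$ attributes in $S_v\setminus K$ take their actual values. Both tests are therefore $\ell$-variate splits, and unfolding the algorithm gives an $\ell$-variate tree.

On the input $Y$, recorded and actual values agree. The algorithm can then move to a wrong child only if $Y\in H_v$ and all screening splits at $v$ are negative. In this case $Y$ is hidden at $v$.

### 4.5 The number of alarms

Let $\rho(y)$ be the largest $r$ for which the path of $y$ in $T$ contains distinct ordinary nodes $v_1,\dots,v_r$ and pairwise disjoint non-empty sets $D_i\subseteq S_{v_i}$ with $\pi_{v_i}(D_i,y)\ge\theta$. Algorithm 1 raises at most one alarm per node, and the sets $D$ of its alarms are disjoint. As long as it follows the correct path of $Y$, it therefore raises at most $\rho(Y)$ alarms.

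Each alarm suggests a chance of at least $\theta$ of moving to a light child, which can happen only $k$ times at ordinary nodes. This is not yet a proof, because the earlier splits have changed the conditional distribution of the attributes in $D$. The following argument avoids this conditioning. It reconstructs the path from a random half of the attributes and leaves most of the others untouched.

**Lemma 4** *Let $r_0:=k^2(M+1)$. For every integer $r\ge1$,*

$$\Pr[\rho(Y)\ge r_0+r]\le 2^{k^2+k+1}\exp\big(-\theta r/2^{k+1}\big).$$

*Proof* For a set $A$ of attributes, we define the *$A$-walk* in $T$ as follows. First inspect all $Y_j$ with $j\in A$. Then start at the root and apply these rules:

- At a fork, inspect its attributes and move to the correct child.
- At an ordinary node with $S_v\subseteq A$, move to the correct child.
- At any other ordinary node, move to the heavy child without inspecting anything.

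Let $I$ be the set of attributes inspected by the end of the walk, and put $\xi:=r/2^{k+1}$. Let $\mathcal E_A$ be the event that both of the following hold:

(i) The $A$-walk is the path of $Y$.

(ii) The $A$-walk contains at least $\xi$ ordinary nodes $v$ whose sets $S_v\setminus I$ are non-empty, pairwise disjoint and satisfy $\pi_v(S_v\setminus I,Y)\ge\theta$.

*Upper bound for fixed $A$.* Condition on the inspected values. They determine the walk, the set $I$ and whether (ii) holds. The attributes outside $I$ remain independent with their original distributions. If (ii) holds, fix a family of nodes that witnesses it. The walk moves to the heavy child at each of them, so (i) requires $Y\notin H_v$ for all of them. These events depend on disjoint sets of uninspected attributes, and each has probability at most $1-\theta$. Hence,

$$\Pr[\mathcal E_A]\le e^{-\theta\xi}.\tag{2}$$

*Lower bound for fixed $Y$.* Now fix a value $y$ with $\rho(y)\ge r_0+r$, together with witnesses $(v_i,D_i)$. Let $A$ contain each attribute independently with probability $1/2$.

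Let $Z$ consist of the attributes of the forks on the path of $y$. Let $L$ consist of the attributes of the ordinary nodes at which this path moves to the light child. By Lemma 2, $|Z|\le k^2M$ and $|L|\le k^2$. Since the sets $D_i$ are disjoint, we can select $r$ of them that avoid $Z\cup L$.

With probability at least $2^{-k^2}$ we have $L\subseteq A$. Condition on this event. The $A$-walk is then the path of $y$, and $I=A\cup Z$. Call a selected index $i$ *good* if $D_i\cap A=\emptyset$ and $S_{v_i}\setminus D_i\subseteq A$. For a good index we have $S_{v_i}\setminus I=D_i$.

Each selected index is good with conditional probability at least $2^{-k}$. The number of good indices is at most $r$ and has mean at least $2\xi$. It is therefore at least $\xi$ with conditional probability at least $\xi/r=2^{-k-1}$. Altogether, $\mathcal E_A$ holds at $y$ with probability at least $2^{-k^2-k-1}$ over the choice of $A$.

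Averaging over $Y$ and comparing with (2) proves the lemma. □

### 4.6 Error and size

**Theorem 1** *Let $k>\ell\ge1$, $s\ge2$ and $0<\varepsilon\le1/2$. There is a constant $C_k$, depending only on $k$, such that*

$$\log N_{k,\ell}(s,\varepsilon)\le C_k\,(s/\varepsilon)^{1-\ell/k}\,\log(1/\varepsilon)\,\log(s/\varepsilon).$$

*Proof* The bound is increasing in $s$, so we may assume $|T|=s$. We use Algorithm 1 with

$$\theta:=2^{-k}\Big(\frac{\varepsilon}{3s}\Big)^{1-\ell/k},\qquad Q:=\Big\lceil\frac{3(3^k+1)ks}{\varepsilon}\Big\rceil,$$

$$r^*:=r_0+\Big\lceil\frac{2^{k+1}}{\theta}\log\frac{3\cdot2^{k^2+k+1}}{\varepsilon}\Big\rceil .$$

*Error on $Y$.* By Lemma 3, $Y$ is hidden at some node with probability at most $\varepsilon/3$. By Lemma 4, $\rho(Y)\ge r^*$ has probability at most $\varepsilon/3$. Outside these two events, the algorithm reaches the leaf of $Y$ in $T$.

*From $Y$ to $X$.* By Lemma 1, $X$ and $Y$ reach different leaves of $T$ with probability at most $sk/Q$.

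In $T'$, reading an attribute gives the same result for $X$ and $Y$. Every other split in the run on $Y$ is indexed by a node $v$ and sets $D\subseteq K\subseteq S_v$, where $D=\emptyset$ stands for the deciding split. There are at most $3^ks$ such triples. For a fixed triple, the split is determined by the values $Y_j$ with $j\in K\setminus D$. These are independent of the attributes in $S_v\setminus K$ on which the split acts. By Lemma 1, it separates $X$ from $Y$ with probability at most $k/Q$.

The total error caused by rounding is thus at most $(3^k+1)sk/Q\le\varepsilon/3$, and $\Pr[T'(X)\ne T(X)]\le\varepsilon$.

*Size.* A leaf of $T'$ is determined by three pieces of data: the node of $T$ at which the algorithm ends, the set of pairs $(v,K)$ that raised an alarm, and the sequence of recorded values. Indeed, the first fixes the outcomes of the deciding splits, the second those of the screening splits, and the third those of the readings. By Lemma 2, at most $k(r^*+kM)$ attributes are read. Hence,

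$$|T'|\le 2s\,(2^ks+1)^{r^*}(2Q)^{k(r^*+kM)}.$$

Since $M\le2s^{1/k}\le2s^{1-\ell/k}$, taking logarithms gives the claim. □

The proof shows that $T'$ finds the leaf of $T$ and not only its label. The theorem therefore applies to any number of classes and to regression trees. It also applies to dependent attributes whose distribution has density at most $B$ with respect to some product distribution, after replacing $\varepsilon$ by $\varepsilon/B$.

## 5 A matching lower bound

### 5.1 The hard tree

Let $X$ be uniform on $[0,1]^{kt}$, and divide the attributes into $t$ blocks $X^{(1)},\dots,X^{(t)}$ of size $k$. For $0<p\le1/2$, the simplex

$$\Delta:=\{z\in[0,1]^k:z_1+\dots+z_k\le p\}$$

has volume $q:=p^k/k!$. The tree $F$ tests the blocks in order. It returns $(-1)^i$ for the first $i$ with $X^{(i)}\in\Delta$, and it returns $1$ if there is no such $i$. This is a $k$-variate tree with $t+1$ leaves.

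Throughout this section, $T$ is a tree with labels $\pm1$ in which every split is an arbitrary measurable function of at most $\ell<k$ attributes. A split may mix attributes from different blocks.

Fix a block $i$ and values $z$ for all attributes outside it. Let $\eta_i(z)$ be the entropy of the leaf reached in $T$ when $X^{(i)}$ is uniform on $[0,1]^k$. Let $U_i(z)$ be the expected label in this case, and let $V_i(z)$ be the expected label when $X^{(i)}$ is uniform on $\Delta$. We write $h$ for the binary entropy function.

### 5.2 The entropy of the leaves

We first show that the blocks share the entropy of the tree, and then that noticing $\Delta$ in one block costs entropy.

**Lemma 5** *It holds that $\sum_{i=1}^t\mathbb E\,\eta_i\le\ell\log|T|$.*

*Proof* For an internal node $v$, let $\beta_v$ be the probability of moving left given that $v$ is reached. Let $\beta_v(z)$ be the same probability given in addition the values $z$ outside block $i$. By the chain rule,

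$$\mathbb E\,\eta_i=\sum_v\Pr[v\text{ is reached}]\;\mathbb E\big[h(\beta_v(z))\mid v\text{ is reached}\big].$$

The term of $v$ vanishes if its split uses no attribute of block $i$. Otherwise, by concavity of $h$, it is at most $\Pr[v\text{ is reached}]\,h(\beta_v)$. Each split meets at most $\ell$ blocks. Finally, $\sum_v\Pr[v\text{ is reached}]\,h(\beta_v)$ is the entropy of the leaf reached by $X$, which is at most $\log|T|$. □

**Lemma 6** *For all $i$ and $z$,*

$$|U_i(z)-V_i(z)|\le\frac{2^{k+2}\,k!}{\ell\,p^\ell\log(1/p)}\,\eta_i(z).$$

*Proof* Fix $z$. Let $\Lambda\subseteq[0,1]^k$ be the region of the most likely leaf, and let $1-\alpha$ be its volume. The complement of $\Lambda$ is a union of at most $2^k$ sets $C_J$, one for each $J\subseteq\{1,\dots,k\}$ of size $\ell$, where $C_J$ depends only on the coordinates in $J$. Each $C_J$ has volume at most $\alpha$.

Since $\Delta\subseteq[0,p]^k$, the set $C_J\cap\Delta$ has volume at most $\alpha p^{k-\ell}$. A uniform point of $\Delta$ therefore lies outside $\Lambda$ with probability at most $2^kk!\,\alpha/p^\ell$. Comparing both $U_i$ and $V_i$ with the label of $\Lambda$, and using $|U_i-V_i|\le2$, we obtain

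$$|U_i-V_i|\le2^{k+2}k!\,\beta/p^\ell,\qquad\text{where }\beta:=\min\{\alpha,p^\ell\}.$$

If $\alpha\le1/2$, then $\eta_i\ge h(\alpha)$. Otherwise, every leaf has probability below $1/2$ and $\eta_i\ge\log2$. In both cases $\eta_i\ge h(\beta)\ge\beta\,\ell\log(1/p)$, which completes the proof. □

### 5.3 The lower bound

**Theorem 2** *Let $k>\ell\ge1$ and $0<\varepsilon<1/2$. There is $c>0$ such that for all sufficiently large $s$, the tree $F$ with $t=s-1$ and a suitable $p$ has the following property. Every tree $T$ whose splits are measurable functions of at most $\ell$ attributes and which satisfies $\Pr[T(X)\ne F(X)]\le\varepsilon$ has*

$$\log|T|\ge c\,s^{1-\ell/k}\log s .$$

*Proof* We may assume that the labels of $T$ are $\pm1$. Let $G_i$ be the indicator that none of the first $i-1$ blocks lies in $\Delta$. Then

$$F=\sum_{i=1}^t(-1)^i\,G_i\,\mathbf 1[X^{(i)}\in\Delta]+G_{t+1}.$$

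As $G_i$ does not depend on block $i$, we have

$$\mathbb E\big[T\,G_i\,\mathbf 1[X^{(i)}\in\Delta]\big]=q\,\mathbb E[G_iV_i]\qquad\text{and}\qquad\mathbb E[T\,G_i]=\mathbb E[G_iU_i].$$

Consequently,

$$\mathbb E[TF]\le q\,\mathbb E\Big|\sum_{i=1}^t(-1)^iG_i\Big|+q\sum_{i=1}^t\mathbb E|U_i-V_i|+(1-q)^t .$$

The sequence $G_i$ is non-increasing with values in $\{0,1\}$, so the alternating sum has absolute value at most one. Lemmas 5 and 6 now give

$$\mathbb E[TF]\le q+\frac{2^{k+2}\,p^{k-\ell}}{\log(1/p)}\log|T|+e^{-qt}.$$

Put $\gamma:=1-2\varepsilon$, so that $\mathbb E[TF]\ge\gamma$. Choose $p$ such that $q=\log(3/\gamma)/t$. For large $t$ we have $p\le1/2$ and $q\le\gamma/3$. Hence,

$$\log|T|\ge\frac{\gamma\,\log(1/p)}{3\cdot2^{k+2}\,p^{k-\ell}} .$$

Since $p=\Theta(t^{-1/k})$, the theorem follows. □

Theorems 1 and 2 together give our main result.

**Theorem 3** *For fixed $k>\ell\ge1$ and fixed $0<\varepsilon<1/2$, as $s\to\infty$,*

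$$\log N_{k,\ell}(s,\varepsilon)=\Theta\big(s^{1-\ell/k}\log s\big).$$

*In particular, $N_{2,1}(s,\varepsilon)=s^{\Theta(\sqrt s)}$ and $N_{3,2}(s,\varepsilon)=s^{\Theta(s^{1/3})}$.*

The gap in size is also a gap in the amount of training data. Suppose that $n$ independent samples are labeled by $F$, and let $k$ and $\varepsilon$ be fixed. The $k$-variate trees with at most $s$ leaves induce $\exp(O(s\log(sn)))$ labelings of $2n$ points in $\mathbb R^{kt}$. By the standard bound for consistent hypotheses [22], $n=O(s\log s)$ samples suffice for every consistent tree of this kind to have error at most $\varepsilon$ with high probability.

In contrast, an $\ell$-variate tree with a training point in every leaf has at most $n$ leaves. By Theorem 2, it cannot reach error $\varepsilon$ unless $n\ge s^{\,c\,s^{1-\ell/k}}$. This holds for every splitting criterion and every pruning method.

## 6 Smooth class boundaries in fixed dimension

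In this section, $m\ge2$ is fixed and $X$ is uniform on $[0,1]^m$. We write $x=(z,x_m)$ with $z\in[0,1]^{m-1}$. Given $\psi\in C^2([0,1]^{m-1})$, a point has label $1$ if $x_m\ge\psi(z)$ and label $0$ otherwise. For $1\le\ell\le m$, let $e_\ell(N)$ be the infimum of the errors of $\ell$-variate trees with at most $N$ leaves, and put

$$g:=\lceil m/\ell\rceil .$$

All constants in this section may depend on $m$ and $\psi$.

### 6.1 Upper bound

**Theorem 4** *It holds that $e_\ell(N)=O\big(N^{-2/(m+g-2)}\big)$.*

*Proof* Let $n$ be a positive integer. Use univariate splits to divide $[0,1]^{m-1}$ into $n^{m-1}$ cubes of side $1/n$. Partition the attributes into $g$ groups of size at most $\ell$, with $X_m$ in the last group. Above each cube, Taylor's theorem gives

$$x_m-\psi(z)=\varphi_1(x)+\dots+\varphi_g(x)+O(n^{-2}),$$

where $\varphi_i$ is an affine function of the attributes in group $i$.

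For $i<g$, the range of $\varphi_i$ above the cube has length $O(1/n)$. We cut it into $n$ equal intervals by $\ell$-variate splits. Afterwards, $\varphi_1+\dots+\varphi_{g-1}$ is known up to $O(n^{-2})$. One more split on $\varphi_g$ then classifies all points correctly except some with $|x_m-\psi(z)|=O(n^{-2})$. The tree has at most $2n^{m+g-2}$ leaves and error $O(n^{-2})$. □

### 6.2 Lower bound

The reason for the number $g$ is that a polyhedron with $\ell$-variate facets cannot lie flat against a generic hyperplane. Its part near the hyperplane must be thin in $g$ different directions.

**Theorem 5** *Suppose that the Hessian of $\psi$ is positive or negative definite at some $z_0\in(0,1)^{m-1}$ with $0<\psi(z_0)<1$. Then $e_\ell(N)=\Theta\big(N^{-2/(m+g-2)}\big)$.*

*Proof* Only the lower bound remains to be shown. By reflecting $x_m$ and exchanging the labels, we may assume that the Hessian is positive definite. The gradient of $\psi$ is a local diffeomorphism near $z_0$. Hence, there are a closed cube $\Omega$ and a constant $c\in(0,1]$ such that, on $\Omega$, we have $0<\psi<1$, the Hessian is at least $c$ times the identity, and all first partial derivatives have absolute value at least $c$.

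Put $d(x):=x_m-\psi(z)$. For $0<w\le\min_\Omega\psi$, define the following subsets of $\Omega\times[0,1]$:

$$\Gamma:=\{d\ge0\},\qquad \Sigma:=\{-w\le d\le0\}.$$

We claim that every polytope $P\subseteq\Omega\times[0,1]$ defined by $\ell$-variate inequalities satisfies

$$\operatorname{vol}(P\cap\Sigma)\le C\,w^{(m+g)/2}+C\operatorname{vol}(P\cap\Gamma)\tag{3}$$

for a constant $C$. Let $V:=\operatorname{vol}(P\cap\Sigma)>0$ and $\delta:=\sqrt{8w/c}$. For each $j<m$, consider the quantiles of $z_j$ at the levels $1/(4m)$ and $1-1/(4m)$ under the uniform distribution on $P\cap\Sigma$.

*Case 1: For some $j$, the two quantiles are at least $\delta$ apart.* Then $P\cap\Sigma$ contains compact sets $A_1,A_2$ of volume $V/(4m)$ whose $z_j$-coordinates differ by at least $\delta$. By strong convexity of $\psi$, every point of $(A_1+A_2)/2$ satisfies $d\ge-w+c\delta^2/8=0$. This set lies in $P\cap\Gamma$, and its volume is at least $V/(4m)$ by the Brunn–Minkowski inequality. Thus (3) holds.

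Otherwise, there is a box $\Omega'\subseteq\Omega$ with sides at most $\delta$ such that $P':=P\cap(\Omega'\times[0,1])$ satisfies $\operatorname{vol}(P'\cap\Sigma)\ge V/2$. Let $\lambda$ be the affine Taylor approximation of $d$ at a point of $P'$. There is a number $b=O(w)$ with $|d-\lambda|\le b-w$ on $P'$. Hence, $|\lambda|\le b$ on $P'\cap\Sigma$, and all points of $P'$ with $\lambda\ge b$ lie in $\Gamma$. Let $\lambda^*$ be the maximum of $\lambda$ on $P'$, attained at $x^*$.

*Case 2: $\lambda^*\ge3b$.* The map $x\mapsto(x+x^*)/2$ sends $P'\cap\Sigma$ into $P'\cap\{\lambda\ge b\}$. Therefore $\operatorname{vol}(P\cap\Gamma)\ge2^{-m-1}V$, and (3) holds.

*Case 3: $\lambda^*<3b$.* By linear programming duality,

$$\lambda^*-\lambda=\sigma_1+\dots+\sigma_m,$$

where each $\sigma_i$ is a non-negative multiple of the slack of an inequality defining $P'$. Each $\sigma_i$ involves at most $\ell$ attributes, and $0\le\sigma_i\le4b$ on $P'\cap\Sigma$. All coefficients of $\lambda$ have absolute value at least $c$. For every attribute $j$, there is thus a function $\sigma_{i(j)}$ whose coefficient of $x_j$ has absolute value at least $c/m$.

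Set $j_1:=m$. For $u=2,\dots,g$, choose an attribute $j_u$ that occurs in none of $\sigma_{i(j_1)},\dots,\sigma_{i(j_{u-1})}$. This is possible because $(g-1)\ell<m$. Consider the affine map that replaces $x_{j_u}$ by $\sigma_{i(j_u)}(x)$ for $u=1,\dots,g$ and keeps the other coordinates. The relevant $g\times g$ block of its matrix is triangular, so its determinant has absolute value at least $(c/m)^g$. It sends $P'\cap\Sigma$ into a box with $g$ sides of length $4b$ and $m-g$ sides of length $\delta$. Hence,

$$V/2\le(4bm/c)^g\,\delta^{m-g}=O\big(w^{(m+g)/2}\big),$$

which proves (3).

Now let an $\ell$-variate tree with at most $N$ leaves have error $e$. Up to null sets, its leaves intersect $\Omega\times[0,1]$ in polytopes of the kind just considered. We sum (3) over the leaves with label $0$. Their parts in $\Gamma$ are misclassified, and so is the part of $\Sigma$ that they do not cover. Therefore,

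$$\operatorname{vol}(\Omega)\,w=\operatorname{vol}(\Sigma)\le CNw^{(m+g)/2}+(C+1)\,e .$$

For $w=c'N^{-2/(m+g-2)}$ with a sufficiently small constant $c'$, the first term on the right is at most half of the left-hand side. This gives $e=\Omega(w)$. □

Under the assumptions of Theorem 5, the number of leaves needed for error $\varepsilon\to0$ is as follows.

| Splits | Number of leaves |
|---|---|
| Univariate | $\Theta(\varepsilon^{-(m-1)})$ |
| Bivariate | $\Theta(\varepsilon^{-(m+\lceil m/2\rceil-2)/2})$ |
| $\ell$-variate with $m/2\le\ell<m$ | $\Theta(\varepsilon^{-m/2})$ |
| Unrestricted oblique | $\Theta(\varepsilon^{-(m-1)/2})$ |

The second attribute lowers the exponent by $\lfloor m/2\rfloor/2$. This is at least half of the total reduction of $(m-1)/2$ that is possible with hyperplanes.

## 7 Conclusion and future work

For independent attributes and a fixed error, replacing $k$-variate by $\ell$-variate splits costs $s^{\Theta(s^{1-\ell/k})}$ leaves in the worst case. Every additional attribute per split can therefore save a superpolynomial number of leaves, but never as many as $2^{\Omega(s)}$. For uniformly distributed data in fixed dimension with a smooth, definitely curved boundary, the saving is polynomial, and two attributes already give at least half of the possible gain in the exponent. Both results support the use of bivariate trees as a compromise between size and simplicity.

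Several questions remain open. We have not optimized the dependence on $k$ and $\varepsilon$ in Theorem 1, and we do not know the exact cost when the dimension grows more slowly than $s$. Moreover, our upper bounds show that small trees exist but do not say whether greedy induction finds them. It would be interesting to know whether top-down induction with globally optimal bivariate splits, as in [1], attains the rate of Theorem 4.

## References

1. Bollwein F, Westphal S (2021) A branch & bound algorithm to determine optimal bivariate splits for oblique decision tree induction. Appl Intell 51:7552–7572
2. Breiman L, Friedman JH, Olshen RA, Stone CJ (1984) Classification and regression trees. Wadsworth
3. Murthy SK, Kasif S, Salzberg S (1994) A system for induction of oblique decision trees. J Artif Intell Res 2:1–32
4. Lubinsky D (1994) Classification trees with bivariate splits. Appl Intell 4(3):283–296
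5. Bioch JC, van der Meer O, Potharst R (1997) Bivariate decision trees. In: Principles of Data Mining and Knowledge Discovery. Springer, pp 232–242
6. Kairgeldin R, Carreira-Perpiñán MÁ (2024) Bivariate decision trees: smaller, interpretable, more accurate. In: Proceedings of KDD 2024
7. Kobourov S, Löffler M, Montecchiani F, Pilipczuk M, Rutter I, Seidel R, Sorge M, Wulms J (2025) The influence of dimensions on the complexity of computing decision trees. Artif Intell 343:104322
8. Cattaneo MD, Chandak R, Klusowski JM (2024) Convergence rates of oblique regression trees for flexible function libraries. Ann Stat 52(2):466–490
9. Blanc G, Lange J, Tan L-Y (2020) Top-down induction of decision trees: rigorous guarantees and inherent limitations. In: Proceedings of ITCS 2020
10. Soltani Moakhar A, Ghahremani F, Banihashem K, Hajiaghayi M (2026) Decision tree learning on product spaces. arXiv:2605.12983
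11. Pagallo G, Haussler D (1990) Boolean feature discovery in empirical learning. Mach Learn 5:71–99
12. Esteban JL, Galesi N, Messner J (2004) On the complexity of resolution with bounded conjunctions. Theor Comput Sci 321:347–370
13. Scott C, Nowak RD (2006) Minimax-optimal classification with dyadic decision trees. IEEE Trans Inf Theory 52(4):1335–1353
14. Gruber PM (1993) Aspects of approximation of convex bodies. In: Handbook of Convex Geometry. North-Holland, pp 319–345
15. Donoho DL (1999) Wedgelets: nearly minimax estimation of edges. Ann Stat 27(3):859–897
16. Davydov O (2012) Approximation by piecewise constants on convex partitions. J Approx Theory 164:346–352
17. Ben-Or M, Linial N (1985) Collective coin flipping, robust voting schemes and minima of Banzhaf values. In: Proceedings of FOCS 1985, pp 408–416
18. Beigel R (1994) Perceptrons, PP, and the polynomial hierarchy. Comput Complex 4:339–349
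19. Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. J Comput Syst Sci 68(4):702–732
20. Ehrenfeucht A, Haussler D (1989) Learning decision trees from random examples. Inf Comput 82(3):231–246
21. Finner H (1992) A generalization of Hölder's inequality and some probability inequalities. Ann Probab 20(4):1893–1901
22. Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. J ACM 36(4):929–965
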